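# Admissible number of time steps on regular sparse grids for Hamilton-Jacobi-Bellman equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many time steps a Semi-Lagrangian scheme can take on a regular periodic sparse grid of level $n$, with linear, quadratic or cubic hierarchical interpolation. The scheme without truncation converges uniformly for all Hamilton-Jacobi-Bellman equations with standard Lipschitz data if the number of steps tends to infinity and stays below $cn$ in dimension 2, or below $cn/\log n$ in dimension $d\ge3$. Both orders are optimal. As soon as they are exceeded by an unbounded factor, the scheme diverges on some linear transport equation with $C^\infty$ data, whether or not the interpolator is truncated. If moreover $d\ge3$ and the number of steps is subexponential in $n$, the scheme without truncation diverges for generic smooth drifts and initial values, even for uniformly parabolic linear equations.

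## 1 Introduction

We consider, on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$ and for $0\le t\le T$, the Hamilton-Jacobi-Bellman equation

$$
\partial_t v=\inf_{a\in A}\Big(\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2v)+b_a\cdot Dv+c_av+f_a\Big),\qquad v(0,\cdot)=g. \tag{1}
$$

The coefficients depend on $(t,x)$, and $\sigma_a$ is a $d\times q$ matrix. The Semi-Lagrangian scheme of Camilli and Falcone [4] takes $M$ steps of size $h=T/M$ and interpolates once per step. With linear interpolation on a full grid of mesh $\Delta x$ it is monotone, and it converges when $h\to0$ and $\Delta x=o(h)$, see [6].

Sparse grids [3] reduce the number of points at level $n$ from $2^{nd}$ to $O(2^nn^{d-1})$. They were used in Semi-Lagrangian schemes by Bokanowski, Garcke, Griebel and Klompmaker [2] for first order equations, and by Warin [14] for equation (1). Further applications are found in [7, 11]. Sparse interpolation is not monotone, so the theory of Barles and Souganidis [1] does not apply directly, see [8]. The evidence for convergence in [2] is numerical. The theorems of [14], where a truncation of the interpolator is introduced, are conditional. They give convergence if the number of points missing from the full grid, multiplied by the largest missing surplus, is $o(h)$.

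Instabilities of the related combination technique are reported in the experiments of [13]. Sparse discontinuous Galerkin schemes use an orthogonal projection in place of interpolation, and Huang [9] recently found their sharp $L^2$ stability condition for piecewise constant elements and constant coefficients. For the Semi-Lagrangian scheme on a regular sparse grid, we know of no earlier convergence theorem for (1) free of assumptions on the computed solution, and of no proof of divergence.

We ask how many time steps a regular sparse grid of level $n$ can support. For the scheme without truncation the answer is, up to a constant factor,

$$
\kappa_2(n)=n,\qquad \kappa_d(n)=\frac{n}{\log n}\quad(d\ge3).
$$

This is at most logarithmic in the number of points. By comparison, the sparse grid contains a full grid of mesh at most $2^{-n/d}$, which on its own supports $o(2^{n/d})$ steps. Truncation keeps the computed solution bounded, but it does not raise the threshold.

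We first recall the time discretization, the interpolators and the truncation. We then prove convergence below the threshold (Theorem 1). In the last part we give two mechanisms of divergence. The first is a time independent shear flow, which acts as soon as $M/n$ is unbounded (Theorem 2). The second needs three dimensions and is generic (Theorem 3). Together they show that the threshold is sharp (Corollary 1).

## 2 Assumptions and Semi-Lagrangian scheme

We write $|\cdot|$ for the maximum norm of a vector, and

$$
\|u\|_{1/2}=\|u\|_\infty+\sup_{x\ne y}\frac{|u(x)-u(y)|}{|x-y|^{1/2}}.
$$

**Assumption 1.** The data $g,\sigma_a,b_a,c_a,f_a$ are bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$, with all constants at most $L$, uniformly in $a$.

Let $t_k=kh$, and let $(\sigma_a)_i$ be the $i$-th column of $\sigma_a$. The *feet* of a point $x$ are

$$
\Phi^\pm_{a,i}(t,x)=x+hb_a(t,x)\pm\sqrt{qh}\,(\sigma_a)_i(t,x).
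$$

One time step is given by

$$
S_ku(x)=\inf_{a\in A}\Big(\frac1{2q}\sum_{i,\pm}u\big(\Phi^\pm_{a,i}(t_k,x)\big)+hc_a(t_k,x)u(x)+hf_a(t_k,x)\Big).
$$

We set $w^0=g$ and $w^{k+1}=S_kw^k$. The following result is taken from [6], see also [14, Propositions 1 and 2].

**Proposition 1.** *Under Assumption 1, equation (1) has a unique bounded continuous viscosity solution $v$. For $h$ small enough, $\max_{k\le M}\|w^k-v(t_k,\cdot)\|_\infty\le Ch^{1/4}$, with $C$ independent of $h$.*

The feet have Lipschitz constant $1+O(\sqrt h)$. So, for $h$ small enough,

$$
\|S_ku-S_k\tilde u\|_\infty\le2\|u-\tilde u\|_\infty,\qquad \|S_ku\|_{1/2}\le2\|u\|_{1/2}+1. \tag{2}
$$

## 3 Regular sparse grid interpolation

### 3.1 Linear, quadratic and cubic cases

We use the periodic form of the interpolators of [3, 14]. Fix $p\in\{1,2,3\}$. For $l\ge1$, the function $P_lf$ interpolates $f$ on $2^{-l}\mathbb Z$ as follows.

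- For $p=1$, it is piecewise linear.
- For $p=2$, on each dyadic interval of length $2^{1-l}$, it is the quadratic that matches $f$ at the two ends and the midpoint.
- For $p=3$, on each such interval, it is the cubic that matches $f$ at these three points and at the remaining end of the parent interval. For $l=1$ the quadratic is used.

These operators are uniformly bounded in the maximum norm, preserve constants and satisfy $P_lP_{l'}=P_{\min(l,l')}$. They also have the following locality property.

**(Loc)** For $l\ge2$, on a closed dyadic interval of length $2^{2-l}$, the function $P_lf$ depends only on the values of $f$ at the five nodes of that interval. The rule is the same, up to an affine change of variable, for all levels and intervals.

Put $\Delta_1=P_1$ and $\Delta_l=P_l-P_{l-1}$. For $l\ge2$,

$$
\Delta_lf=\sum_{i\text{ odd}}\alpha_{l,i}(f)\,\varphi_{l,i},\qquad \alpha_{l,i}(f)=(f-P_{l-1}f)(2^{-l}i).
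$$

The $\alpha_{l,i}$ are the surpluses. The basis function $\varphi_{l,i}$ is positive on $(2^{-l}(i-1),2^{-l}(i+1))$ and zero elsewhere. The *level* of a dyadic point is the least $l\ge1$ for which it belongs to $2^{-l}\mathbb Z$.

The sparse grid $\Omega_n$ is the union of the tensor grids $\prod_j(2^{-l_j}\mathbb Z/\mathbb Z)$ with $l_j\ge1$ and $|\underline l|_1=n+d-1$. The operator

$$
I_n=\sum_{|\underline l|_1\le n+d-1}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}
$$

is a projection that uses only the values on $\Omega_n$ and interpolates them. On functions of $(x_1,x_2)$ alone it reduces to

$$
I_n=\sum_{l=1}^n\Delta_l\otimes P_{n+1-l}. \tag{3}
$$

### 3.2 Estimates for Hölder functions

**Lemma 1.** *There is $C$, depending only on $d$, such that*

$$
\|I_nf\|_\infty\le Cn^d\|f\|_\infty,\qquad \|f-I_nf\|_\infty\le C2^{-n/(3d)}\|f\|_{1/2}.
$$

*If $d=2$, then also $\|I_nf\|_{1/2}\le C\|f\|_{1/2}$.*

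*Proof.* The first bound follows by counting terms. In one dimension, (Loc) gives $\|\Delta_lf\|_\infty\le C2^{-l/2}\|f\|_{1/2}$. Applying this in the direction of the largest level, we bound the tensor increment of index $\underline l$ by $C2^{-|\underline l|/2}\|f\|_{1/2}$. The increments sum to $f$, and those omitted from $I_n$ have $|\underline l|>n/d$. The second bound follows from $\sum_{j>n/d}j^{d-1}2^{-j/2}\le C2^{-n/(3d)}$.

For $d=2$ we use the summation argument of Ciesielski [5]. Let $\|f\|_{1/2}=1$. The $l$-th term of (3) is bounded by $C2^{-l/2}$. In $x_1$ it is continuous and piecewise polynomial on a mesh of size $2^{-l}$, so its Lipschitz constant in $x_1$ is at most $C2^{l/2}$. An increment $\delta$ of $x_1$ therefore changes $I_nf$ by at most

$$
C\sum_l\min(2^{-l/2},2^{l/2}\delta)\le C'\delta^{1/2}.
$$

The same holds for $x_2$ by symmetry. ∎

## 4 Truncated interpolator

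Following [14], let $K^n(z)$ be the set of nodes $x$ such that, for some $\underline l$ with $|\underline l|_1=n+d-1$, we have $x_j\in2^{-l_j}\mathbb Z$ and $|x_j-z_j|\le2^{-l_j}$ for all $j$. The truncated value $I_n^cf(z)$ is the projection of $I_nf(z)$ on the interval

$$
\Big[\min_{K^n(z)}f,\ \max_{K^n(z)}f\Big].
$$

The operator $I_n^c$ still interpolates on $\Omega_n$, and $\|I_n^cf\|_\infty\le\|f\|_\infty$.

**Remark 1.** Contrary to a remark in [14], truncation can be active for $p=1$. For $d=n=2$, the interpolant of the indicator of the node $(\frac12,\frac12)$ equals $-\frac14$ at $(\frac14,\frac14)$.

**Lemma 2.** *There is $C$, depending only on $d$, such that*

$$
\|I_n^cf-I_n^c\tilde f\|_\infty\le Cn^d\|f-\tilde f\|_\infty,\qquad \|f-I_n^cf\|_\infty\le C2^{-n/(3d)}\|f\|_{1/2}.
$$

*Proof.* The truncated value is the median of three numbers, and the median is 1-Lipschitz for the maximum norm. This gives the first bound. Choosing all $l_j\ge n/d$, we find $x\in K^n(z)$ with $|x-z|\le2^{-n/d}$. Since $I_n^cf(z)$ lies between $I_nf(z)$ and $f(x)$, the second bound follows from Lemma 1. ∎

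## 5 Discretized scheme and convergence analysis

The fully discrete scheme is

$$
u^0=Ig,\qquad u^{k+1}=IS_ku^k. \tag{4}
$$

We call it *plain* if $I=I_n$ and *truncated* if $I=I_n^c$. In both cases its error is

$$
E_n=\max_{k\le M}\|u^k-v(t_k,\cdot)\|_\infty .
$$

**Theorem 1.** *There is $c>0$, depending only on $d$, with the following property. Suppose that Assumption 1 holds, that $n\ge2$ and that $h$ is small enough. If $M\le c\,\kappa_d(n)$, the plain scheme satisfies*

$$
E_n\le Ch^{1/4},
$$

*with $C$ independent of $n$ and $h$. The truncated scheme satisfies the same bound if $M\le cn/\log n$.*

*Proof.* Let $r_k=\|u^k-w^k\|_\infty$ and $B=1+\|g\|_{1/2}$. Let $C\ge1$ be a constant valid in Lemmas 1 and 2. By (2), $\|w^k\|_{1/2}\le2^kB$. For either scheme we write

$$
u^{k+1}-w^{k+1}=(IS_ku^k-IS_kw^k)+(Iw^{k+1}-w^{k+1}).
$$

This gives $r_{k+1}\le2Cn^dr_k+C2^{k+1}B2^{-n/(3d)}$, and by induction

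$$
r_k\le B\,(4Cn^d)^{k+1}\,2^{-n/(3d)}.
$$

For the plain scheme with $d=2$, the last part of Lemma 1 and (2) give $\|S_ku^k\|_{1/2}\le(2C)^{k+1}B$. We now write

$$
u^{k+1}-w^{k+1}=(I_nS_ku^k-S_ku^k)+(S_ku^k-S_kw^k).
$$

This gives $r_{k+1}\le C(2C)^{k+1}B2^{-n/6}+2r_k$, and hence

$$
r_k\le B\,(4C)^{k+1}\,2^{-n/6}.
$$

Since $k+1\le2M$, a small enough $c$ ensures $r_k\le B2^{-n/(4d)}$ and $M\le n$ in every case. Thus $r_k=O(h^{1/4})$, and Proposition 1 concludes the proof. ∎

## 6 Divergence analysis

From now on the number of steps at level $n$ is an arbitrary positive integer $M=M_n$. All our examples are linear equations with smooth data:

$$
\partial_tv=\tfrac12\operatorname{tr}(\sigma\sigma^TD^2v)+b\cdot Dv,\qquad v(0,\cdot)=g. \tag{5}
$$

### 6.1 From amplification to divergence

For (5), the nodal values $U^k$ of the plain scheme satisfy $U^{k+1}=A_kU^k$ for some matrices $A_k$. We put

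$$
\Gamma_n(b)=\max_{0\le k\le M_n}\|A_{k-1}\cdots A_0\|_\infty\ \ge1 .
$$

This quantity is continuous in $b$ for the uniform norm. We denote by $\Sigma$ the slab $\{\frac18\le x_2\le\frac38\}$.

**Lemma 3.** *Suppose that*

$$
\limsup_{n\to\infty}\frac1n\log\Gamma_n(b)=\infty. \tag{6}
$$

*Then for all $g$ in a residual subset of $C^\infty(\mathbb T^d)$, the plain scheme has $\limsup E_n=\infty$. If in addition $\sigma=0$ and $b$ vanishes outside $\Sigma$, then for some of these $g$ the truncated scheme has $\limsup E_n\ge\frac16$.*

*Proof.* The first part is the argument of Lax and Richtmyer [12]. Suppose that the linear forms $g\mapsto U^k(x)$, indexed by $n$, $k$ and $x$, are pointwise bounded on a non-meagre set. By the Banach-Steinhaus theorem, $|U^k(x)|\le C\|g\|_{C^r}$ for some $C$ and $r$. Since $\Omega_n\subset2^{-n}\mathbb Z^d$, every grid function bounded by 1 has a smooth extension of $C^r$ norm $O(2^{rn})$. Hence $\Gamma_n=O(2^{rn})$, which contradicts (6).

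For the second part, choose $g$ in the residual set with $\|g-\cos2\pi x_2\|_\infty\le0.05$. The characteristics do not leave $\Sigma$, so $|v|\le0.76$ on $\Sigma$. A node outside $\Sigma$ is its own foot and keeps its value in both schemes. Taking $l_2=1$, we see that each $K^n(z)$ contains nodes with $x_2=0$ and nodes with $x_2=\frac12$. The truncation interval therefore always contains $[-0.95,0.95]$.

The truncated scheme is bounded by $\|g\|_\infty$, so for infinitely many $n$ its nodal values differ from those of the plain scheme. At the first step where they differ, a node of $\Sigma$ receives an end of the truncation interval. The error there is at least $0.95-0.76>\frac16$. ∎

### 6.2 A two dimensional shear flow

We first describe a model of the scheme in rescaled variables $(\xi,\eta)\in\mathbb R^2$. Here $P_l$, $\varphi_{l,i}$ and $\alpha_{l,i}$ are defined on $\mathbb R$ for every $l\in\mathbb Z$ by the rule in (Loc).

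Take $(J,N)=(3,1)$ if $p=1$ and $(J,N)=(2,1)$ if $p=2$. If $p=3$, take $J=1$ and some $N\ge2$. Let $\beta$ be smooth and 1-periodic, with $\beta(0)=0$, and with $\beta\equiv0$ if $p=3$. For $1\le j\le J$ and odd $i\in(0,2^j)$, put $\psi_{j,i}=\sum_{\nu\in\mathbb Z}\varphi_{j,i+2^j\nu}$. We consider the functions

$$
u_Z(\xi,\eta)=\sum_{j,i}\psi_{j,i}(\xi)\,z_{j,i}(\eta),\qquad z_{j,i}\in\operatorname{Range}P_{N+J-j}.
$$

They are described by $Z=(Z_\nu)_{\nu\in\mathbb Z}$, where the finite vector $Z_\nu$ lists the nodal values of all the $z_{j,i}$ in $[\nu,\nu+1)$. One step of the model defines new nodal values by

$$
z^+_{j,i}(\eta)=\alpha_{j,i}\big(u_Z(\,\cdot+\theta\beta(\eta),\ \eta+\theta)\big). \tag{7}
$$

For small $\theta\ge0$, each evaluation point stays in one polynomial piece. So (7) takes the form

$$
Z_\nu^+=Z_\nu+\theta B_0(\theta)Z_\nu+\theta B_1(\theta)Z_{\nu+1}, \tag{8}
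$$

with matrices $B_0,B_1$ that are polynomial in $\theta$. The matrix $G=B_0(0)+B_1(0)$ acts on 1-periodic families $(z_{j,i})$ by

$$
(Gz)_{j,i}(\eta)=\partial^+z_{j,i}(\eta)+\alpha_{j,i}\big(\beta_+(\eta)\,\partial_\xi^+u_Z(\cdot,\eta)-\beta_-(\eta)\,\partial_\xi^-u_Z(\cdot,\eta)\big). \tag{9}
$$

Here $\partial^\pm$ are the one-sided derivatives and $\beta_\pm=\max(\pm\beta,0)$.

**Lemma 4.** *For each $p$, one can choose $\beta$ and $N$ as above so that $G$ has an eigenvalue with positive real part.*

*Proof.* Let first $p\le2$. Take $\beta=\mu\hat\beta$ with $\mu>0$, where $\hat\beta(\frac12)=-1$, $\hat\beta(2^{-J})=3$, and $\hat\beta$ vanishes at the other points of $2^{-J}\mathbb Z/\mathbb Z$. The two terms of (9) give $G=V+\mu H$.

The kernel of $V$ consists of the families in which each $z_{j,i}$ is constant. Let $\pi_j$ be the mean over all the nodes of $P_{N+J-j}$ in one period if $p=1$, and over the midpoint nodes only if $p=2$. In both cases $\pi_j(\partial^+z)=\int_0^1z'=0$. So $0$ is a semisimple eigenvalue of $V$, with eigenprojection $\Pi=(\pi_j)$.

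By [10, Chapter II, Theorem 2.3], each eigenvalue $\lambda$ of $\Pi H$ on $\ker V$ gives an eigenvalue $\mu\lambda+o(\mu)$ of $G$. It is therefore enough to find $\lambda>0$. We identify $\ker V$ with the functions $F=\sum z_{j,i}\psi_{j,i}$. The coefficients of $\Pi HF$ are

$$
\alpha_{j,i}\big(\pi_j(\hat\beta_+)\,\partial^+F-\pi_j(\hat\beta_-)\,\partial^-F\big).
$$

Thus the coarsest level and the finer levels are transported in opposite directions.

*Linear case.* Here $\pi_j(\hat\beta_+)=\frac38,0,0$ and $\pi_j(\hat\beta_-)=\frac18,\frac14,\frac12$ for $j=1,2,3$. The subspace $F'(\xi+\frac12)=-F'(\xi)$ is invariant, because the new surpluses of levels 2 and 3 again change sign under a shift by $\frac12$. On it we use the coordinates $r=(2z_{1,1},4z_{2,1},8z_{3,1},8z_{3,3})$. The slopes of $F$ on the four cells of $[0,\frac12]$ are

$$
(s_0,s_1,s_2,s_3)=(r_1+r_2+r_3,\ r_1+r_2-r_3,\ r_1-r_2+r_4,\ r_1-r_2-r_4).
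$$

At $0,\frac18,\dots,\frac12$, the values of $-\partial^-F$ are $s_3,-s_0,-s_1,-s_2,-s_3$. At $0$ and $\frac12$, those of $\partial^+F$ are $s_0,-s_0$. So the four coefficients of $\Pi HF$ are

$$
\tfrac14\,(-3s_0-s_3,\ \ -s_1,\ \ -2s_0+s_1-s_3,\ \ s_1-2s_2+s_3).
$$

Up to positive factors on its rows, the matrix of $\Pi H$ is

$$
\begin{pmatrix}-4&-2&-3&1\\-1&-1&1&0\\-2&0&-3&1\\0&2&-1&-3\end{pmatrix},
$$

whose determinant is $-16$. A real $4\times4$ matrix with negative determinant has a positive eigenvalue.

*Quadratic case.* Here $\pi_j(\hat\beta_+)=\frac32,0$ and $\pi_j(\hat\beta_-)=0,1$. Let $r=(z_{1,1},z_{2,1},z_{2,3})$. At $0$ and $\frac12$, the values of $\partial^+F$ are $4r_1+8r_2$ and $8r_3$. At $0,\frac14,\frac12,\frac34$, those of $-\partial^-F$ are $4r_1+8r_3,\,-2r_1,\,8r_2,\,2r_1$. For periodic data, $P_1f$ equals $\frac14f(0)+\frac34f(\frac12)$ at $\frac14$ and $\frac34$. Up to a positive factor on its first row, the matrix of $\Pi H$ is therefore

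$$
\begin{pmatrix}-4&-8&8\\-3&-6&-2\\1&-6&-2\end{pmatrix},
$$

whose determinant is $256$. A real $3\times3$ matrix with positive determinant has a positive eigenvalue.

*Cubic case.* Now $G=\partial^+$. Rescale the mesh to 1. On $[0,4]$ the two cubics use the nodes $\{0,1,2,4\}$ and $\{0,2,3,4\}$. On data satisfying $z(\cdot+4)=\tau z$, the operator $\partial^+$ has the matrix

$$
V(\tau)=\begin{pmatrix}-\frac74+\frac\tau{12}&\frac83&-1&0\\ -\frac38-\frac\tau{24}&-\frac13&\frac34&0\\ -\frac1{12}-\frac\tau4&0&-1&\frac43\\ \frac1{24}+\frac{3\tau}8&0&-\frac34&\frac13\end{pmatrix}.
$$

Near $\lambda=0$, the equation $\det(\lambda-V(\tau))=0$ reads

$$
\tau=\frac{33+96\lambda+128\lambda^2+99\lambda^3+36\lambda^4}{33-36\lambda+8\lambda^2+3\lambda^3}=e^{4\lambda}-\frac8{33}\lambda^4+O(\lambda^5).
$$

For $\tau=e^{4\mathrm i\omega}$ it has a root $\lambda=\mathrm i\omega+\frac2{33}\omega^4+O(\omega^5)$. Take $\omega=2\pi2^{-N}$ with $N$ large. The eigenfunction then has a period of $2^N$ cells, and $2^N\lambda$ is the required eigenvalue of $G$. ∎

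We fix these $\beta$ and $N$, and embed the model in the sparse grid.

**Proposition 2.** *There are $\theta_0,\gamma\in(0,1)$, depending only on $p$, with the following property. Let $m$ and $R\ge4$ be integers such that*

$$
2^mh\le\theta_0,\qquad R2^{-m}\le\min(T,\tfrac18),\qquad n_1:=n+1-m-N-J\ge1,
$$

*and let $y_0\in2^{-m}\mathbb Z$. Let $\sigma=0$ and $b=(b_1(x_2),b_2(x_2),0,\dots,0)$, with $|b_2|\le1$ and*

$$
b_1(x_2)=2^{m-n_1}\beta(2^mx_2),\quad b_2(x_2)=1\qquad\text{for }|x_2-y_0|\le R2^{-m}.
$$

*Then $\Gamma_n(b)\ge\gamma e^{\gamma R}$.*

*Proof.* Put $\theta=2^mh$, $\xi=2^{n_1}x_1$ and $\eta=2^m(x_2-y_0)$. All the matrices $A_k$ equal $A_0$. The space $\mathcal N$ of grid functions of $x_2$ alone is invariant under $A_0$. Let $\|\cdot\|_*$ be the quotient of the maximum norm modulo $\mathcal N$. In this norm, $A_0^k$ is bounded by $\Gamma_n$ for $k\le M$.

For $Z$ supported in $|\nu|\le R$, we have

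$$
C^{-1}\max_\nu|Z_\nu|\le\|u_Z\|_*\le C\max_\nu|Z_\nu|. \tag{10}
$$

Indeed, each entry of $Z$ is a surplus in the direction $x_1$. It is computed from nodes of $\Omega_n$ and vanishes on $\mathcal N$.

We claim that if $Z$ is supported in $|\nu|\le R-2$, then

$$
A_0u_Z=u_{Z^+}\quad\text{modulo }\mathcal N. \tag{11}
$$

By (3), $I_nu_Z=u_Z$. This function is supported in $|\eta|\le R-1$, and a foot moves $\eta$ by at most $\theta\le1$. Hence $S_ku_Z$ is the function $\tilde u=u_Z(\xi+\theta\beta(\eta),\eta+\theta)$. In the new variables, the term $l=n_1+j$ of (3) is $\Delta_j\otimes P_{N+J-j}$. There are three ranges of $j$.

- For $j\le0$, the term uses only $\xi\in\mathbb Z$, where $\tilde u(\cdot,\eta)$ is constant. These terms give an element of $\mathcal N$.
- For $j>J$, it uses only rows on which $\beta=0$. On such a row, $\tilde u(\cdot,\eta)$ is a combination of the $\psi_{j',i}$ with $j'\le J$, so the term vanishes.
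- For $1\le j\le J$, the surpluses of $\tilde u(\cdot,\eta)$ are 1-periodic, and they are given by (7).

This proves (11).

By Lemma 4, there are $\theta_0,\lambda_0>0$ such that, for $0<\theta\le\theta_0$, the matrix $\mathrm{Id}+\theta(B_0+B_1)$ has an eigenvalue $\rho$ with $|\rho|\ge e^{\lambda_0\theta}$. Let $\zeta$ be a complex eigenvector with $|\zeta|=1$. Let $Z^k$ solve (8), starting from $Z^0_0=\zeta$ and $Z^0_\nu=0$ for $\nu\ne0$. For a constant $C_0\ge1$, equation (8) gives

$$
\sum_\nu Z^k_\nu=\rho^k\zeta,\qquad \sum_\nu e^{|\nu|}|Z^k_\nu|\le e^{C_0\theta k}.
$$

Put $k_*=\lfloor R/(2C_0\theta)\rfloor$. Then $k_*h\le T$, and for $k\le k_*$ we have $\sum_{|\nu|\ge R-2}|Z^k_\nu|\le e^{2-R/2}$.

Let $\hat Z^k$ be $Z^k$ with the entries $|\nu|>R-2$ set to zero. It satisfies (8) up to a defect of size $C\theta e^{-R/2}$, located at the two ends of the support. Summing the defects and using (10) and (11), we get

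$$
\max_\nu|\hat Z_\nu^{k_*}|\le C\,\Gamma_n\,(1+k_*\theta e^{-R/2})\le C'\,\Gamma_n .
$$

On the other hand,

$$
2R\max_\nu|\hat Z^{k_*}_\nu|\ge|\rho|^{k_*}-e^2\ge e^{\lambda_0(R/(2C_0)-1)}-e^2 .
$$

Together with $\Gamma_n\ge1$, this gives the result for $\gamma$ small enough. ∎

**Theorem 2.** *Let $d\ge2$, $p\in\{1,2,3\}$ and $\limsup M_n/n=\infty$. There are a time independent $C^\infty$ drift $b$ and a $C^\infty$ initial value $g$ such that, for $\partial_tv=b\cdot Dv$, the plain scheme has $\limsup E_n=\infty$ and the truncated scheme has $\limsup E_n\ge\frac16$.*

*For $p=3$, the plain scheme already has $\limsup E_n=\infty$ on $\partial_tv=\partial_{x_2}v$, for a residual set of $g\in C^\infty(\mathbb T^d)$.*

*Proof.* Let $b_2$ be smooth, with values in $[0,1]$, supported in $[\frac18,\frac38]$ and equal to 1 on $[\frac3{16},\frac5{16}]$. In the latter interval choose disjoint intervals $[y_\nu-2\delta_\nu,y_\nu+2\delta_\nu]$, $\nu\ge1$, with $y_\nu$ dyadic and $0<\delta_\nu\le T$. Let $\chi_\nu$ be a smooth function supported in the $\nu$-th interval and equal to 1 on $[y_\nu-\delta_\nu,y_\nu+\delta_\nu]$.

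Fix $\nu$. For a level $n$, put $R=\nu n$ and let $m$ be the least integer with $R2^{-m}\le\delta_\nu$. Then $2^m\le2\nu n/\delta_\nu$. The function

$$
\chi_\nu(x_2)\,2^{m-n_1}\beta(2^mx_2)
$$

thus has $C^\nu$ norm $O(n^{\nu+2}2^{-n})$, and $2^mh=O(n/M_n)$. So we can choose $n=n_\nu\ge\nu$ such that this norm is at most $2^{-\nu}$ and the conditions of Proposition 2 hold with $y_0=y_\nu$.

Let $b_1$ be the sum of these functions over $\nu$. It is smooth, and $\Gamma_{n_\nu}(b)\ge\gamma e^{\gamma\nu n_\nu}$ for all $\nu$. Lemma 3 applies. For $p=3$ we have $\beta=0$, so the same lower bound holds for $b_1\equiv0$ and $b_2\equiv1$. ∎

### 6.3 Generic divergence in dimension three and more

When $d\ge3$, an exponentially small change of the drift can make each step amplify errors by a power of $n$. We write $x=(x_1,x')$. Let $\mathbf 1_x$ be the indicator of a point, and let $\ell_x=I_n\mathbf 1_x$ be the cardinal function of a node $x$. By (Loc),

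$$
\ell_x(z)=0\quad\text{if, for some }j,\ x_j\text{ has level }l\ge2\text{ and }|z_j-x_j|>2^{2-l}. \tag{12}
$$

Put $W=2^{4d}$. Consider a multi-level $\underline l$ with $|\underline l|_1=n+d-1$ and all $l_j\ge4d+2$. Given a point $o$ of the lattice $\prod_jW2^{-l_j}\mathbb Z$, we define local coordinates $\zeta$ and a point $y\in\mathbb T^{d-1}$ by

$$
z_j=o_j+2^{-l_j}\zeta_j\quad(j\ge1),\qquad y_j=o_j+2^{-l_j}\quad(j\ge2). \tag{13}
$$

The nodes on the line $x'=y$ are those with $x_1\in2^{-l_1}\mathbb Z$.

**Lemma 5.** *There are an open box $Q\subset(0,\frac14)\times(\frac14,\frac12)^{d-1}$ and $c_0>0$, depending only on $p$ and $d$, such that the following holds.*

1. *Suppose that $0<\zeta_j<\frac34$ for $j\ge2$, and that $z_1$ lies in a closed dyadic interval of length $W2^{-l_1}$. Then $\ell_{(x_1,y)}(z)=0$ for $x_1$ outside this interval.*
2. *If $\zeta\in Q$, the rightmost node $x$ of the line $x'=y$ with $\ell_x(z)\ne0$ satisfies $x_1>o_1$ and $|\ell_x(z)|\ge c_0$.*

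*Proof.* Summing over the first level in the definition of $I_n$ gives

$$
\ell_{(x_1,y)}(z)=\sum_{\nu\in\mathbb N^{d-1},\ |\nu|_1<l_1}P_{l_1-|\nu|_1}\mathbf 1_{x_1}(z_1)\prod_{j\ge2}\Delta_{l_j+\nu_j}\mathbf 1_{y_j}(z_j).
$$

Since $|z_j-y_j|>2^{-l_j-2}$, property (Loc) removes all terms with some $\nu_j\ge5$. The remaining terms have $|\nu|_1\le4(d-1)$, and (Loc) in the first variable gives the first claim.

By (Loc) again, the value $F_i(\zeta)$ of this sum for $x_1=o_1+2^{-l_1}i$, $0\le i\le W$, does not depend on $\underline l$ or $o$. It is continuous in $\zeta$. On $(0,\frac14)\times(\frac14,\frac12)^{d-1}$ we have $F_1>0$, because only $\nu=0$ contributes. Take the largest $i$ for which $F_i$ is not identically zero on this set, and a box $Q$ on which $|F_i|$ is bounded below. ∎

**Assumption 2.** The matrix $\sigma$ is smooth. Either $\sigma\equiv0$, or $q=d$ and $\sigma$ is invertible everywhere.

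**Proposition 3.** *Let $d\ge3$, let Assumption 2 hold and let $b$ be smooth. Fix integers $r,\Lambda\ge1$ and put $\epsilon=1/((r+3)(3r+d+5))$. For all large enough $n$ with*

$$
3\Lambda n/\log n\le M_n\le2^{\epsilon n},
$$

*there is a smooth $\tilde b(t,x)$ such that $\|\tilde b\|_{C^r}\le2^{-\epsilon n}$ and $\Gamma_n(b+\tilde b)\ge e^{\Lambda n}$. If $\sigma=0$ and $b$ vanishes outside $\Sigma$, then $\tilde b$ can be taken to vanish outside $\Sigma$.*

*Proof.* Put

$$
k=\lceil3\Lambda n/\log n\rceil,\qquad m=\lfloor n/(3r+d+5)\rfloor,\qquad n_1=n+d-1-dm,\qquad C_1=8W.
$$

Then $k\le M_n$, $n_1\ge(3r+5)m$ and $C_1^k=2^{o(n)}$. For large $n$,

$$
C_1^k2^{-m}\le h/2,\qquad 3C_1^k2^{-n_1}\le2^{-3m}. \tag{14}
$$

We use the $m+1$ multi-levels

$$
(n_1,\ m+j,\ 2m-j,\ m,\dots,m),\qquad0\le j\le m, \tag{15}
$$

which all have sum $n+d-1$. Let $Y\subset\mathbb T^{d-1}$ be the set of points whose coordinates have levels $(l_2,\dots,l_d)$ for one of them. Distinct points of $Y$ are at least $2^{-2m}$ apart.

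*Step 1: a reference path.* Suppose that $\sigma$ is invertible, and denote by $\sigma_j'$ its columns without their first entry. These $d$ vectors satisfy a single linear relation. So at most two indices can be involved in an equality $\sigma'_j=0$ or $\sigma'_j=\pm\sigma'_{j'}$ with $j'\ne j$. Since $d\ge3$, compactness gives $c_1>0$ with the following property. At each $(t,x)$, some $\sigma'_j$ is at distance at least $c_1$ from $-\sigma_j'$ and from all $\pm\sigma_{j'}'$, $j'\ne j$.

Fix a node $\bar x_0$ with $y_0:=\bar x_0'\in Y$. For $0\le i<k$, choose such an index $j$ at $(t_{k-1-i},\bar x_i)$. Let $\Phi_i$ be the foot map with index $j$ and sign $+$ at this time, for the drift $b$, and put $\bar x_{i+1}=\Phi_i(\bar x_i)$. If $\sigma=0$, all the feet coincide and $\Phi_i$ is their common value. For large $n$, the map $\Phi_i-\mathrm{id}$ has Lipschitz constant at most $\frac12$.

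*Step 2: a random perturbation.* In any dimension, let $\chi$ denote a smooth function supported in $|\cdot|<1$ and equal to 1 on $|\cdot|\le\frac12$. Take vectors $s_i$ uniform in $[0,W2^{-m}]^d$ and uniform signs $\varepsilon_{i,y}=\pm1$, all independent. With $\mathbf e_1$ the first unit vector, put

$$
h\tilde b(t,x)=\sum_{i<k}\chi\Big(\frac{t-t_{k-1-i}}h\Big)\chi\Big(\frac{x-\bar x_i}h\Big)\Big[s_i-2^{-n_1}\mathbf e_1\sum_{y\in Y}\frac{1-\varepsilon_{i,y}}2\,\chi\big(2^{3m}(x'-y)\big)\Big].
$$

For large $n$, every realization satisfies

$$
\|\tilde b\|_{C^r}\le Ch^{-r-1}\big(2^{-m}+2^{3mr-n_1}\big)\le2^{-\epsilon n}.
$$

If $\sigma=0$ and $b$ vanishes outside $\Sigma$, we start from $\bar x_0$ at distance at least $\frac1{16}$ from the complement of $\Sigma$. Each step multiplies this distance by at least $1-Ch$. It thus stays above a positive constant, and $\tilde b$ vanishes outside $\Sigma$ for large $n$.

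*Step 3: expansion over paths.* Let the $A_j$ now be the matrices for the drift $b+\tilde b$. Put

$$
N_i(y)=\{x\in\Omega_n:\ |x-\bar x_i|<h,\ |x'-y|<2^{-3m}\}.
$$

For fixed $i$ these sets are disjoint. Each row of $A_{k-1-i}$ depends on at most one sign, so

$$
A_{k-1-i}=\bar A_i+\sum_{y\in Y}\varepsilon_{i,y}H_{i,y}.
$$

The matrices $\bar A_i$ and $H_{i,y}$ depend only on $s_i$, and the nonzero rows of $H_{i,y}$ are indexed by nodes of $N_i(y)$. If $x'=y$ and $|x-\bar x_i|\le h/2$, then

$$
H_{i,y}(x,\hat x)=\frac1{4q}\sum_\Phi\Big[\ell_{\hat x}(\Phi(x)+s_i)-\ell_{\hat x}(\Phi(x)+s_i-2^{-n_1}\mathbf e_1)\Big], \tag{16}
$$

where $\Phi$ runs over the $2q$ unperturbed foot maps.

To a path $(y_0,\dots,y_k)$ in $Y$ we attach row vectors $\mu_i$. We set $\mu_0=\mathbf 1_{\bar x_0}$, and $\mu_{i+1}$ is the restriction of $\mu_iH_{i,y_i}$ to $N_{i+1}(y_{i+1})$. The products $\varepsilon_{0,y_0}\cdots\varepsilon_{k-1,y_{k-1}}$ are orthonormal, and orthogonal to the other monomials in the signs. Bessel's inequality gives

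$$
\mathbb E\,\|\mathbf 1_{\bar x_0}A_{k-1}\cdots A_0\|_2^2\ \ge\ \mathbb E\sum_{y_1,\dots,y_k}\|\mu_k\|_2^2. \tag{17}
$$

*Step 4: paths without cancellation.* We call $(y_0,\dots,y_i)$ *good* if

- the support of $\mu_i$ lies on the line $x'=y_i$, has diameter at most $C_1^i2^{-n_1}$, and is within $C_1^i2^{-m}$ of $\bar x_i$;
- the rightmost nonzero entry of $\mu_i$ has modulus at least $(c_0/4q)^i$.

This property depends only on $s_0,\dots,s_{i-1}$, and $(y_0)$ is good.

Take a good path with $i<k$. Let $x^*$ be the rightmost node of the support of $\mu_i$, and put $z=\Phi_i(x^*)+s_i$. Fix a multi-level $\underline l$ in (15). Given $s_0,\dots,s_{i-1}$, the point $z$ is uniform modulo $\prod_jW2^{-l_j}\mathbb Z$. With probability $|Q|W^{-d}$, it therefore has the form (13) with $\zeta\in Q$. We show that in this event the choice $y_{i+1}=y$, with $y$ given by (13), extends the path to a good one.

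By (14), formula (16) applies on the support of $\mu_i$. If $\sigma$ is invertible, the feet other than $\Phi_i$ contribute nothing on $N_{i+1}(y)$. Indeed, in the variables $x'$, the points they produce are at distance at least $c_1\sqrt h-Ch>2^{2-m}$ from that set. The last $d-1$ coordinates of its nodes have level at least $m$, so (12) applies.

It remains to consider the points

$$
\hat z=\Phi_i(x)+s_i\quad\text{and}\quad\hat z=\Phi_i(x)+s_i-2^{-n_1}\mathbf e_1,\qquad x\in\operatorname{supp}\mu_i.
$$

By (14) they are within $2^{-3m}$ of $z$. So they satisfy the hypothesis of Lemma 5(1), and $|\hat z_j-y_j|>2^{-2m-2}$ for $j\ge2$. A node of $N_{i+1}(y)$ off the line $x'=y$ has a coordinate of level greater than $3m$ that is within $2^{-3m}$ of $y_j$. By (12) it receives no contribution.

Hence $\mu_{i+1}$ is supported on the line $x'=y$. By Lemma 5(1), its support has diameter at most $(\frac32C_1^i+1+2W)2^{-n_1}$ and is within $(\frac32C_1^i+1+2W)2^{-m}$ of $\bar x_{i+1}$. This gives the first condition.

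The nodes of the support of $\mu_i$ are at least $2^{-n_1}$ apart. So every point $\hat z$ other than $z$ satisfies

$$
\hat z_1\le z_1-2^{-n_1-1}<o_1 .
$$

By Lemma 5(1), it contributes nothing to the right of $o_1$. The rightmost entry of $\mu_{i+1}$ therefore comes from $z$ alone, and Lemma 5(2) gives the second condition.

*Step 5: counting.* Different multi-levels in (15) give different points $y$. The expected number of good paths $(y_0,\dots,y_k)$ is thus at least $((m+1)|Q|W^{-d})^k$. For large $n$, the right-hand side of (17) is at least

$$
\Big(\frac{(m+1)\,|Q|\,c_0^2}{16q^2W^d}\Big)^k\ge n^{2k/3}\ge e^{2\Lambda n}.
$$

The $\ell^1$ norm of a row is at least its $\ell^2$ norm. So some realization has $\Gamma_n(b+\tilde b)\ge e^{\Lambda n}$. ∎

**Theorem 3.** *Let $d\ge3$ and $p\in\{1,2,3\}$, and let Assumption 2 hold. Suppose that, along a subsequence,*

$$
\frac{M_n\log n}{n}\to\infty\qquad\text{and}\qquad\frac{\log M_n}{n}\to0 .
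$$

*Then for each $b$ in a residual subset of $C^\infty([0,T]\times\mathbb T^d;\mathbb R^d)$, the plain scheme for (5) has $\limsup E_n=\infty$ for a residual set of $g\in C^\infty(\mathbb T^d)$.*

*If $\sigma=0$, there are smooth $b$ and $g$ for which, in addition, the truncated scheme has $\limsup E_n\ge\frac16$.*

*Proof.* For each integer $\Lambda\ge1$, consider the set of drifts such that $\Gamma_n(b)>e^{\Lambda n}$ for some $n\ge\Lambda$. It is open by continuity and dense by Proposition 3. The intersection of these sets is residual, and (6) holds on it. If $\sigma=0$, the same argument works in the Fréchet space of smooth drifts that vanish outside $\Sigma$. Lemma 3 gives both claims. ∎

### 6.4 The admissible number of time steps

**Corollary 1.** *Let $d\ge2$, $p\in\{1,2,3\}$ and $M_n\to\infty$, and let $c$ be the constant of Theorem 1.*

1. *If $M_n\le c\,\kappa_d(n)$ for large $n$, the plain scheme converges uniformly to the viscosity solution of every equation (1) that satisfies Assumption 1. For $d\ge3$, so does the truncated scheme.*
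2. *If $M_n/\kappa_d(n)$ is unbounded, there is a linear transport equation with $C^\infty$ data for which the plain scheme is unbounded and the truncated scheme does not converge.*

*Proof.* The first claim is Theorem 1. If $M_n/n$ is unbounded, the second is Theorem 2. Otherwise $d\ge3$ and $M_n=O(n)$, and Theorem 3 applies with $\sigma=0$. ∎

**Remark 2.** One case is not settled. For the truncated scheme in dimension 2, we only locate the threshold between $n/\log n$ and $n$.

**Remark 3.** These results are asymptotic and concern regular grids. They do not contradict the accurate computations at moderate levels in [2, 14], and they do not cover adaptive refinement. They show that the hypothesis on the missing surpluses in [14] cannot be replaced by smoothness of the data and of the solution.

## References

1. Barles, G., Souganidis, P.E.: Convergence of approximation schemes for fully nonlinear second order equations. Asymptotic Anal. 4, 271–283 (1991)
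2. Bokanowski, O., Garcke, J., Griebel, M., Klompmaker, I.: An adaptive sparse grid semi-Lagrangian scheme for first order Hamilton-Jacobi Bellman equations. J. Sci. Comput. 55, 575–605 (2013)
3. Bungartz, H.-J., Griebel, M.: Sparse grids. Acta Numer. 13, 147–269 (2004)
4. Camilli, F., Falcone, M.: An approximation scheme for the optimal control of diffusion processes. RAIRO Modél. Math. Anal. Numér. 29, 97–122 (1995)
5. Ciesielski, Z.: On the isomorphisms of the spaces $H_\alpha$ and $m$. Bull. Acad. Polon. Sci. 8, 217–222 (1960)
6. Debrabant, K., Jakobsen, E.R.: Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. Math. Comp. 82, 1433–1462 (2013)
7. Garcke, J., Kröner, A.: Suboptimal feedback control of PDEs by solving HJB equations on adaptive sparse grids. J. Sci. Comput. 70, 1–28 (2017)
8. Garcke, J., Ruttscheidt, S.: Finite differences on sparse grids for continuous time heterogeneous agent models. INS Preprint 1906, Universität Bonn (2019)
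9. Huang, J.: The sharp CFL condition of the piecewise constant sparse grid discontinuous Galerkin method for high-dimensional transport equations. arXiv:2609.17312 (2026)
10. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer (1976)
11. Kormann, K., Sonnendrücker, E.: Sparse grids for the Vlasov-Poisson equation. In: Sparse Grids and Applications, Stuttgart 2014. Springer (2016)
12. Lax, P.D., Richtmyer, R.D.: Survey of the stability of linear finite difference equations. Comm. Pure Appl. Math. 9, 267–293 (1956)
13. Pollinger, T., Rentrop, J., Pflüger, D., Kormann, K.: A mass-conserving sparse grid combination technique with biorthogonal hierarchical basis functions for kinetic simulations. arXiv:2209.14064 (2022)
14. Warin, X.: Adaptive sparse grids for time dependent Hamilton-Jacobi-Bellman equations in stochastic control. arXiv:1408.4267 (2014)
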